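\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bz}{\mathbf{z}}\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\|#1\|}\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\supp}{\mathrm{supp}}

\title{Learning Polynomial Networks of Polynomial Depth\\ with an Unknown First Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

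\begin{document}
\maketitle

\begin{abstract}
We study the polynomial networks of Livni, Shalev-Shwartz and Shamir, in which an affine first
layer feeds many layers of product nodes. We give an algorithm, the \emph{Factor Learner}, which
learns such a network from Gaussian examples in time quasi-polynomial in the dimension and the
number of nodes, even if the depth is as large as the dimension. The first layer, the wiring and the
output weights are all unknown, and the last two can be chosen by an adversary. We assume only that
the first layer is well conditioned with small biases, and that no product repeats a factor more
than polylogarithmically often. The learned predictor has small relative error on all but a small
fraction of the inputs. Kernel and moment methods for these networks take time exponential in the
depth.
\end{abstract}

\section{Introduction}

Depth lets a small network express a complicated function. A basic task of learning theory is to
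determine when such a network can also be learned from examples, at a cost governed by its size.

Livni, Shalev-Shwartz and Shamir \cite{LSS13} introduced a clean setting for this question. The
first layer of their networks computes affine forms. Each later node multiplies a node of the
previous layer by a node of the first layer, and the output is a linear combination of all nodes.
A network with $s$ nodes and depth $\Delta$ thus computes a sum of $s$ products of at most $\Delta$
affine forms, which typically has exponentially many monomials. Their Basis Learner fits any
training set in polynomial time, but may need one node per example to do so. They do not show that
data produced by a small network leads to a good predictor. Regression over all monomials does give
this, in time $d^{O(\Delta)}$ for inputs in $\reals^d$ \cite{LSS14}, but that is the cost which
the deep architecture was meant to avoid.

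In this paper we show that under Gaussian inputs, the exponential cost of depth can be removed. Our
algorithm has the following properties:
\begin{itemize}
\item It runs in quasi-polynomial time. Suppose that the first layer has condition number
  $\Gamma$ and bounded biases, and that no product uses the same factor more than $D$ times. Then
  the algorithm needs
  \[
  \exp\big(\mathrm{poly}(\log d,\ \log s,\ D,\ \Gamma,\ 1/\epsilon)\big)
  \]
  time and examples. The depth, which can be as large as $Dd$, does not appear in the bound.
\item It learns its own features. Even an orthonormal first layer, the kind used in \cite{LSS13},
  is here an unknown rotation about which unlabeled data says nothing.
\item It needs no randomness or non-degeneracy in the wiring or the output weights. Products can
  share factors in any pattern, and their weights can have any signs and magnitudes.
\item It predicts the value of the network, including its sign, up to relative error
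  $1/\mathrm{poly}(ds)$ on a $1-\epsilon$ fraction of the inputs.
\end{itemize}
Relative error is the appropriate measure at this depth. The product $x_1\cdots x_d$ has second
moment $1$ but typical size $e^{-\Theta(d)}$, so its squared loss is decided by inputs that never
occur in a sample.

At the center of the analysis is an isolation lemma. Near a typical input, one product dominates all
products that differ from it in many factors. Locally, the logarithm of the label is therefore close
to a network with a \emph{single} hidden layer and activation $\log|\cdot|$, whose weights we locate
from its singularities. The products that are similar to the dominant one blur these singularities,
so the weights are found only approximately. A convex program in the output layer then corrects the
weights and accounts for the similar products at the same time.

Sec.~\ref{sec:prelim} sets up notation. Sec.~\ref{sec:alg} derives the algorithm and proves the main
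result, Thm.~\ref{thm:main}. Sec.~\ref{sec:sample} supplies the generalization bound used in that
proof. Sec.~\ref{sec:related} compares the result with earlier work and states its limits.

\section{Preliminaries}\label{sec:prelim}

Vectors are bold, and $\norm{\cdot}$ is the Euclidean norm. For a tensor or an affine form, it is the
Euclidean norm of the coefficients. Inputs are $\bx\sim N(0,I_d)$. The first layer is
$z_i(\bx)=\inner{\bw_i,\bx}+\beta_i$ for $i=1,\ldots,\gamma$, where the unit vectors $\bw_i$ are the
rows of $W$. Every node is a multiple of a monomial $\bz^{\ba}=\prod_i z_i^{a_i}$, so the network
computes
\[
f=\sum_{\ba\in A}f_{\ba},\qquad f_{\ba}=c_{\ba}\bz^{\ba},\qquad c_{\ba}\ne0,\qquad 1\le|A|\le s .
\]
We call the $f_{\ba}$ \emph{terms}, and write $T(\bx)=\max_{\ba}|f_{\ba}(\bx)|$. Labels are
$y=f(\bx)$. One parameter will bound all the relevant quantities.

\begin{definition}
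The network is \emph{$\kappa$-regular} if $d,s\le e^{\kappa}$, all exponents satisfy
$a_i\le\kappa$, $\kappa^{-1}I\preceq WW^\top\preceq\kappa I$, and $\beta_i^2\le\log\kappa$ for all
$i$.
\end{definition}

Throughout, $f$ is $\kappa$-regular and $\kappa$ exceeds a large absolute constant. The letter $C$
denotes an absolute constant that may change between occurrences, and $u\lesssim v$ means
$u\le\kappa^Cv$. We sometimes take a parameter to be a sufficiently large power of $\kappa$. Within
the argument that fixes this power, the constants do not depend on it, and afterwards they may.
Running time counts operations on real numbers, including elementary functions and eigenvector
computations of polynomial cost.

We use two consequences of the assumption on $W$. First, conditioned on any of the other $z_j$, the
variable $z_i$ is Gaussian with variance at least $1/\kappa$, so its density is at most
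$\sqrt\kappa$. Second, we use the following case of \cite[Theorem 1]{CDP15}. If
$X_1,\ldots,X_\gamma$ are standard Gaussian vectors that are jointly Gaussian with covariance at
most $\kappa I$, then for all nonnegative functions $F_i$,
\begin{equation}\label{eq:holder}
\E\prod_iF_i(X_i)\le\prod_i\big(\E F_i(X_i)^{\kappa}\big)^{1/\kappa}.
\end{equation}

The \emph{$\tau$-perturbation} of $\bx$ is $\bx'=\sqrt{1-\tau^2}\,\bx+\tau\bg$, with an independent
$\bg\sim N(0,I_d)$. The pair $(\bx,\bx')$ is exchangeable. The map $F\mapsto\E[F(\bx')\mid\bx]$
multiplies the degree-$j$ Hermite component of $F$ by $(1-\tau^2)^{j/2}$. Hence
\begin{equation}\label{eq:lowdeg}
\E[F(\bx')\mid\bx]\ \text{ is within }\ e^{-\tau^2j/2}\norm{F}_{L^2}\ \text{ in $L^2$ of its
Hermite truncation at degree $j$}.
\end{equation}

\section{The Factor Learner: Algorithm and Analysis}\label{sec:alg}

We proceed in three steps. We first describe the network near a typical input. We use this
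description to find approximate factors of the important terms, and then build an output layer on
top of them. The guarantee is assembled at the end.

\subsection{The Network Near a Typical Input}

The difference $\log|f_{\ba}|-\log|f_{\bb}|$ fluctuates on the scale $\norm{\ba-\bb}$. We will show
that the largest term usually beats \emph{every} other term by a noticeable fraction of the
corresponding scale. A union bound over pairs would lose a factor polynomial in $s$, which we cannot
afford. Instead we construct a convex function on $A$ that has small slopes, and yet bends between
every two points.

\begin{lemma}\label{lem:slopes}
There are numbers $\Psi(\ba)$ and vectors $\bp_{\ba}$ with $\norm{\bp_{\ba}}\le64\kappa^4$ such that
for all $\ba,\bb\in A$,
\[
\Psi(\bb)\ge\Psi(\ba)+\inner{\bp_{\ba},\bb-\ba}+\norm{\bb-\ba}.
\]
\end{lemma}
\begin{proof}
For a distribution $\pi$ on $A$, let $\bm(\pi)$ be its mean and $H(\pi)\le\kappa$ its entropy. For
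each of the at most $2\kappa$ powers of two $r\in[1,\kappa\sqrt d]$, define
\[
\Psi_r(\ba)=\min_\pi\Big\{\frac{16\kappa}{r^2}\norm{\ba-\bm(\pi)}^2-H(\pi)\Big\}.
\]
Let $\pi_{\ba}$ be the minimizer, $\bm_{\ba}$ its mean, and
$\bp_{r,\ba}=32\kappa r^{-2}(\ba-\bm_{\ba})$. The point mass at $\ba$ shows that
$\Psi_r(\ba)\le0$. Thus $\norm{\ba-\bm_{\ba}}\le r/4$ and $\norm{\bp_{r,\ba}}\le8\kappa/r$.
First-order optimality gives $\pi_{\ba}(\bb)\propto\exp\inner{\bp_{r,\ba},\bb}$, so
\[
\mathrm{KL}(\pi_{\bb}\|\pi_{\ba})=H(\pi_{\ba})-H(\pi_{\bb})-\inner{\bp_{r,\ba},\bm_{\bb}-\bm_{\ba}}.
\]
Bounding the quadratic in $\Psi_r(\bb)$ from below by its tangent at $\ba-\bm_{\ba}$, we get
\[
\Psi_r(\bb)-\Psi_r(\ba)-\inner{\bp_{r,\ba},\bb-\ba}\ \ge\ \mathrm{KL}(\pi_{\bb}\|\pi_{\ba})\ \ge\ 0 .
\]
Suppose that $r\le\norm{\bb-\ba}<2r$, and let $U=\supp(\bb-\ba)$. The restriction of
$\bm_{\bb}-\bm_{\ba}$ to $U$ has norm at least $\norm{\bb-\ba}/2$, which is at least $\sqrt{|U|}/2$
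because exponents are integers. So some coordinate of the two means differs by at least $1/2$.
Coordinates lie in $[0,\kappa]$, so the total variation distance between $\pi_{\ba}$ and $\pi_{\bb}$
is at least $1/(2\kappa)$. By Pinsker's inequality the divergence is at least $1/(2\kappa^2)$. Now
take $\Psi=\sum_r4\kappa^2r\Psi_r$ and $\bp_{\ba}=\sum_r4\kappa^2r\,\bp_{r,\ba}$.
\end{proof}

Say that $\bx$ is \emph{isolated at $\ba$} if
$|f_{\bb}(\bx)|\le e^{-t\norm{\bb-\ba}}|f_{\ba}(\bx)|$ for all $\bb\in A$. The margin $t$ is fixed
by the next lemma.

\begin{lemma}\label{lem:isolate}
If $1/t$ is a sufficiently large power of $\kappa$, then $\bx$ is isolated at some $\ba$ with
probability at least $1-\kappa^{-2}$.
\end{lemma}
\begin{proof}
We work with $\bz\sim N(\bbeta,\Sigma)$, where $\Sigma=WW^\top$, and let $p$ be its density.
Partition $\reals^\gamma$ into cells $K_{\ba}$ according to the maximizer of
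$\log|f_{\ba}|+t\Psi(\ba)$. Let $D_{\ba}$ be the diagonal matrix with entries $e^{tp_{\ba,i}}$. For
$\bz\in K_{\ba}$, the value of $\log|f_{\bb}/f_{\ba}|$ at $D_{\ba}\bz$ is at most
\[
t\big(\Psi(\ba)-\Psi(\bb)\big)+t\inner{\bp_{\ba},\bb-\ba}\le-t\norm{\bb-\ba}.
\]
So all of $D_{\ba}K_{\ba}$ is isolated at $\ba$, and in particular these sets are disjoint. Changing
variables, their total probability is at least $\E\min_{\ba}e^{L_{\ba}}\ge1-\E\max_{\ba}|L_{\ba}|$,
where $e^{L_{\ba}}=p(D_{\ba}\bz)\det D_{\ba}/p(\bz)$.

Write $D_{\ba}=I+E$ and $\bz=\bbeta+\Sigma^{1/2}\bg$. Put $B=\Sigma^{-1/2}E\Sigma^{1/2}$ and
$\be=\Sigma^{-1/2}E\bbeta$. Then $\norm E,\norm B,\norm{\be}\lesssim t$, and
\[
L_{\ba}=\log\det(I+E)-\inner{\bg,B\bg+\be}-\tfrac12\norm{B\bg+\be}^2 .
\]
Since $\mathrm{tr}\,B=\mathrm{tr}\,E$, both $|\E L_{\ba}|$ and the variance of $L_{\ba}$ are
$\lesssim t^2$. By hypercontractivity, the $L^\kappa$ norm of this quadratic is $\lesssim t$. There
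are at most $e^\kappa$ terms, so $\E\max_{\ba}|L_{\ba}|\lesssim t$.
\end{proof}

Isolation does not prevent similar terms from cancelling each other. The next lemma bounds the
damage.

\begin{lemma}\label{lem:cancel}
For every $\lambda\ge1$, with probability at least $1-e^{-\lambda}$ we have
$\big|\log(|f|/T)\big|\lesssim\lambda$.
\end{lemma}
\begin{proof}
Clearly $|f|\le sT$. Let $f_{U,\bb}$ be the sum of the terms whose exponents agree with $\bb$ on
$U$. Given $\bx$, start from $U=\emptyset$ and the largest term $\bb$. Suppose that $f_{U,\bb}$
contains another term $\bb'$ with $|f_{\bb'}|>|f_{\bb}|/(2s)$. Add to $U$ a coordinate where $\bb$
and $\bb'$ differ, and continue with whichever of them now belongs to the sum with fewer terms. The
number of terms at least halves, so we stop within $2\kappa$ steps. At that point
$|f_{U,\bb}|\ge|f_{\bb}|/2\ge T(2s)^{-2\kappa}/2$.

Each step replaces a sum, viewed as a polynomial $c\prod_{j}(z_i-r_j)$ of degree at most $\kappa$ in
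$z_i$, by one of its monomials. Such a monomial has size at most $|c|\prod_j(|z_i|+|r_j|)$. If
$|z_i|\le1/\eta$ and $|z_i-r_j|\ge\eta$ for all $j$, this is at most $(1+2\eta^{-2})^\kappa$ times
the size of the sum. The roots $r_j$ depend only on the other coordinates of $\bz$, and there are at
most $e^{3\kappa^2}$ triples $(U,\bb,i)$. By the conditional density bound, for
$\eta=e^{-4\kappa^2\lambda}$ these conditions hold for all triples with probability at least
$1-e^{-\lambda}$. Then $|f_{U,\bb}|\le(1+2\eta^{-2})^{2\kappa^2}|f|$.
\end{proof}

Finally, isolation survives a small perturbation of the input.

\begin{lemma}\label{lem:noise}
Let $\lambda\ge\kappa^2$ and $\tau\le\lambda^{-4}\kappa^{-C}$ for a suitable $C$. Except with
probability $e^{-\lambda}$, the following holds for $\bx$ and its $\tau$-perturbation $\bx'$. If
$\bx$ is isolated at $\ba$, then for all $\bb\in A$,
\[
|f_{\bb}(\bx')|\le|f_{\ba}(\bx')|\exp\big(\kappa^C\lambda-t\norm{\bb-\ba}/2\big).
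\]
\end{lemma}
\begin{proof}
The variable $u_i=\log|z_i(\bx')/z_i(\bx)|$ is symmetric, and $\E e^{|u_i|/4}\lesssim1$ by
Cauchy--Schwarz. We have $|u_i|\le\sqrt\tau$ unless
$|z_i(\bx)|\le4\sqrt\tau(|\beta_i|+|\inner{\bw_i,\bg}|)$, which has probability
$\lesssim\sqrt\tau$. Another use of Cauchy--Schwarz gives
$\E u_i^2e^{|u_i|/16}\lesssim\tau^{1/4}$. Hence $\log\E e^{\theta u_i}\lesssim\tau^{1/4}\theta^2$ for
$|\theta|\le1/16$.

Fix a difference $\bv=\bb-\ba$, and apply Eq.~(\ref{eq:holder}) with
$X_i=(\inner{\bw_i,\bx},\inner{\bw_i,\bg})$. For $|\theta|\le1/(16\kappa^2)$ we get
$\log\E\exp(\theta\sum_iv_iu_i)\lesssim\tau^{1/4}\theta^2\norm{\bv}^2$. By the Chernoff bound,
$\sum_iv_iu_i\lesssim\tau^{1/8}\sqrt\lambda\norm{\bv}+\lambda$ except with probability
$e^{-2\lambda}$. A union bound over the at most $e^{2\kappa}$ differences completes the proof.
\end{proof}

Fix $\tau=\kappa^{-C}$ so that Lemma~\ref{lem:noise} applies with $\lambda=\kappa^2$. For $\bx$
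isolated at $\ba$, let $\zeta=\log|f(\bx')/f_{\ba}(\bx')|$. This is the sum of $\log(|f|/T)$ and
$\log(T/|f_{\ba}|)$ at $\bx'$. The first has second moment $\lesssim1$ by Lemma~\ref{lem:cancel}.
The second is $\lesssim1$ except with probability $e^{-\kappa^2}$, and it never exceeds
$\kappa\sum_i|u_i|$, whose $L^4$ norm is $\lesssim e^\kappa$. Therefore
$\E[\zeta^2;\ \bx\text{ isolated}]\lesssim1$. Define
\[
\Omega_{\ba}=\{\bx:\ \bx\text{ is isolated at }\ba\text{ and }\E[\zeta^2\mid\bx]\le\kappa^C\},
\]
and call $\ba$ \emph{heavy} if $\Pr(\Omega_{\ba})\ge e^{-2\kappa}$. By Markov's inequality, for a
suitable $C$,
\begin{equation}\label{eq:heavy}
\sum_{\ba\text{ heavy}}\Pr(\Omega_{\ba})\ge1-3\kappa^{-2}.
\end{equation}

\subsection{Constructing the First Layer}

Our next goal is to approximate $\bz^{\ba}$ for each heavy $\ba$. Moving a factor by $\delta$ flips
the sign of the product with probability of order $\delta$. We therefore need to control the
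\emph{sum} of the errors over all the factors.

\begin{definition}\label{def:approx}
A product $P$ of affine forms, each with unit linear part and bias at most $\kappa$ in absolute
value, \emph{approximates $\ba$} if the following holds after changing the signs of some $z_i$. We
can write $P=P_0\prod_{i\in M}\ell_i^{a_i}$ with $M\subseteq\supp(\ba)$, where
\[
|\supp(\ba)\setminus M|+\deg P_0+\sum_{i\in M}\norm{z_i-\ell_i}\lesssim1,
\qquad\sum_{i\in M}\norm{z_i-\ell_i}^2\le\kappa^{-2}.
\]
\end{definition}

Given a \emph{center} $\bx$, let $\bmu=\sqrt{1-\tau^2}\,\bx$ and $\alpha_i=z_i(\bmu)/\tau$. If
$\bx\in\Omega_{\ba}$, then
\begin{equation}\label{eq:local}
G(\bg):=\log|f(\bmu+\tau\bg)|=\text{const}+\sum_ia_i\log|\inner{\bw_i,\bg}+\alpha_i|+\zeta(\bg),
\qquad\E_{\bg}\zeta^2\lesssim1 .
\end{equation}
The error $\zeta$ may be much larger than any one summand. However, it has too little energy to
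hide many of them, and this is what we exploit.

Let $\psi(\alpha)=\E\log|g+\alpha|$ for $g\sim N(0,1)$. This function is analytic and not a
polynomial, and each of its derivatives is bounded. Fix an interval
$\mathcal I\subset[-\frac12,\frac12]$ on which $|\psi'''|$ is bounded away from zero. Also fix a
smooth function $\chi$ supported on $[\frac12,1]$ with
\[
\int\chi(u)\,du=\int u\chi(u)\,du=0,\qquad\int\chi(u)\log u\,du=\int\frac{\chi(u)}u\,du=1 .
\]
The function $S(p)=\int\chi(u)\log|u+p|\,du$ has bounded derivatives, tends to zero at infinity, and
satisfies $S(0)=S'(0)=1$. Let $S^*=\max S$. For a unit vector $\bv$, an offset $\alpha\in[-1,1]$ and
a frequency $\omega\ge1$, define the \emph{probe}
\[
\Pi(G)=(\Pi_0,\Pi_1)=\E\left[G(\bg)\,
\frac{\omega\chi\big(\omega(\inner{\bv,\bg}+\alpha)\big)}{\varphi(\inner{\bv,\bg})}\,
(1,\bg_\perp)\right],
\]
where $\varphi$ is the standard normal density and $\perp$ denotes projection onto $\bv^\perp$.
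Angles below are always between lines.

\begin{lemma}\label{lem:probe}
Probes vanish on constants, and have the following properties.
\begin{enumerate}
\item Let $F=\log|\inner{\bw,\bg}+\alpha^*|$, where $\bw$ is a unit vector with
  $\norm{\bv-\bw}\le1/(2\omega)$. Let $c=\inner{\bv,\bw}$. Then
  $\Pi_0(F)=S(\omega(\alpha^*/c-\alpha))+O(\omega\norm{\bv-\bw})$. If
  $\delta=\norm{\bv-\bw}+|\alpha-\alpha^*|\le1/(2\omega)$, then
  \[
  \Pi(F)=(1,0)+\omega(\alpha^*-\alpha,\bw_\perp)+O(\omega^2\delta^2).
  \]
\item Any set of summands in Eq.~(\ref{eq:local}) whose directions make an angle of at least $r$
  with $\bv$ contributes $\lesssim(\omega r)^{-2}$ to $\Pi(G)$ in total.
\item Consider probes of frequency $\omega$, with arbitrary offsets and with pairwise angles at
  least $r$. If $\omega r^4\varepsilon^2\ge\kappa^C$, then the number of them with
  $\norm{\Pi(\zeta)}>\varepsilon$ is $\lesssim\omega/\varepsilon^2$.
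\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Pi(F)=\int\omega\chi(\omega(u+\alpha))\,\E[F\cdot(1,\bg_\perp)\mid\inner{\bv,\bg}=u]\,du$,
and this integral annihilates affine functions of $u$.

For item 1, substitution gives $\Pi(F)=\E[S(p)(1,\bg_\perp)]$ with
$p=\frac\omega c(\inner{\bw_\perp,\bg}+\alpha^*)-\omega\alpha$. The first claim holds because $S$ is
Lipschitz. The second follows from $S(p)=1+p+O(p^2)$, $c=1-O(\delta^2)$ and Bessel's inequality.

For item 2, let $c_i=\inner{\bv,\bw_i}$ and $s_i=\norm{\bw_{i\perp}}\ge r/2$. The conditional
expectation for the $i$-th summand is $a_i(\log s_i+\psi(q),\ \psi'(q)\bw_{i\perp}/s_i)$, where
$q=(c_iu+\alpha_i)/s_i$. Its second derivative in $u$ has norm $O(a_ic_i^2/r^2)$. Since
$\sum_ic_i^2\le\kappa$, Taylor's theorem gives the claim.

For item 3, suppose that there are $N$ such probes. Pairing each with a suitable unit vector gives a
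function $h_j=\omega\chi(\omega(u_j+\alpha^{(j)}))\varphi(u_j)^{-1}e_j(\bg)$ with
$\E\zeta h_j>\varepsilon$. Here $u_j=\inner{\bv_j,\bg}$, and $e_j$ is an affine form of norm $1$ that
is independent of $u_j$. Thus $\E h_j^2=O(\omega)$. For $j\ne l$, the function
$\E[e_je_l\mid u_j,u_l]$ is a quadratic with coefficients $O(r^{-2})$. On $[-2,2]^2$, the density of
$(u_j,u_l)$ divided by $\varphi(u_j)\varphi(u_l)$ is $O(r^{-1})$, with gradient $O(r^{-2})$. As
$\int\chi=0$, it follows that $|\E h_jh_l|=O(r^{-4}/\omega)$. Hence
\[
N^2\varepsilon^2\le\E\zeta^2\cdot\E\Big(\sum_jh_j\Big)^2\lesssim N\omega+N^2r^{-4}/\omega ,
\]
and the last summand can be absorbed into the left side.
\end{proof}

\paragraph{Computing probes from random examples.}
In high dimension, no example lands near a given center. We can nevertheless estimate the probes by
the low-degree method \cite{KOS08}. First divide all labels by the absolute value of one of them.
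With probability at least $0.99$, we then have $\norm{\log|y|}_{L^4}\le e^{2\kappa}$. This follows
from Lemma~\ref{lem:cancel}, because $\log T$ changes between two inputs by at most $\kappa$ times
the total change in the $\log|z_i|$.

Let $F$ be $\log|y|$ times a known function of the input with $L^4$ norm $e^{O(\kappa)}$, and with
such a bound on its $L^8$ norm as well. By Eq.~(\ref{eq:lowdeg}), estimating the Hermite
coefficients of $F$ up to degree $\kappa^C$ by empirical means recovers $\E[F(\bx')\mid\bx]$ with any
desired mean squared error $\exp(-\kappa^{O(1)})$, in time $\exp(\kappa^{O(1)})$. By Markov's
inequality, we can handle $\exp(\kappa^{O(1)})$ such functions at a random center, provided that
they are chosen \emph{before} the center is drawn.

Once $\bv$ and $\omega\le e^{\kappa}$ are chosen, the weight in a probe is a function of $\bx'$ that
depends on the two scalars $\inner{\bv,\bmu}$ and $\alpha$, with Lipschitz constant
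$e^{O(\kappa)}$. We cover these scalars by a fine grid. A polynomial of degree at most three in
$\bg=(\bx'-\bmu)/\tau$ is a combination of monomials in $\bx'$. So at a fresh center, all probes in
previously chosen directions, and the third Hermite tensor $Y=\E[G(\bg)\mathrm{He}_3(\bg)]$, can be
computed to accuracy $e^{-\kappa^2}$, except with probability $e^{-\kappa^2}$. These errors are
absorbed by the bounds below.

\medskip
The procedure appears in Figure~\ref{fig:first}. A \emph{batch} consists of $N_0$ fresh Gaussian
centers. We first take $N_0$, and then $X$, to be sufficiently large powers of $\kappa$. The
\emph{peak} of $\bv$ at frequency $\omega$ is the maximum of $\Pi_0(G)$ over the centers of the
batch and over a grid of offsets in $[-1,1]$ with spacing $1/(X\omega)$. The distance between two
forms $(\bv,\hat\beta)$ and $(\bw,\beta)$ is $\kappa^2\norm{\bv-\bw}+|\hat\beta-\beta|$.

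\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{0.95\linewidth}
\begin{enumerate}
\item \textbf{Propose.} Draw a batch. For each center, compute $Y$, draw $\exp(X^{107})$ standard
  Gaussian vectors $\bh$, and record the leading eigenvector (in absolute value) of each matrix
  $Y(\bh,\cdot,\cdot)$.
\item \textbf{Select.} Draw a batch. Among the recorded directions whose peak at frequency $X^{50}$
  is at least $S^*/2$, keep a maximal subset with pairwise angles at least $3X^{-10}$.
\item \textbf{Calibrate.} Draw a batch. For each kept $\bv$, find its peak at frequency $X^9$,
  attained at $(\bmu,\alpha)$. Let $\hat a$ be the integer in $[1,\kappa]$ closest to
  $\text{peak}/S^*$. Let $\hat\beta=\tau\alpha-\inner{\bv,\bmu}$, clipped to $[-\kappa/2,\kappa/2]$.
\item \textbf{Refine.} For $\delta=X^{-8},X^{-8}/2,\ldots$, while $\delta\ge e^{-\kappa}$, draw a
  batch and set $\omega=1/(X\delta)$. For each form, take the first center, if any, at which
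  $\alpha=(\inner{\bv,\bmu}+\hat\beta)/\tau$ lies in $[-1,1]$. Compute the probe there and update
  \[
  \bv\leftarrow\text{normalize}\Big(\bv+\frac{\Pi_1}{\hat a\omega}\Big),\qquad
  \hat\beta\leftarrow\hat\beta+\frac\tau\omega\Big(\frac{\Pi_0}{\hat a}-1\Big),
  \]
  unless this would move the form by more than $2\delta$.
\item \textbf{Return} the product $P$ of the powers $(\inner{\bv,\bx}+\hat\beta)^{\hat a}$.
\end{enumerate}
\end{minipage}}\end{center}
\caption{One run of the first-layer construction.}\label{fig:first}
\end{figure}

\begin{proposition}\label{prop:first}
After $\exp(\kappa^C)$ runs of the procedure, with probability at least $0.98$, every heavy $\ba$ is
approximated by one of the returned products.
\end{proposition}
\begin{proof}
Fix a heavy $\ba$. A run uses $\kappa^{O(1)}$ centers, so all of them lie in $\Omega_{\ba}$ with
probability $\exp(-\kappa^{O(1)})$. It suffices to show that the run then succeeds with probability
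at least $1/2$. Under this conditioning, the centers are still independent, and each has density at
most $e^{2\kappa}$ relative to the Gaussian. So for each center we may ignore events of Gaussian
probability $e^{-\kappa^2/3}$. In particular, the computed probes are accurate, and
\begin{equation}\label{eq:fresh}
|\inner{\bv-\bw_i,\bmu}|\le\kappa\norm{\bv-\bw_i}
\end{equation}
for the current estimate $\bv$ of each $\bw_i$. Below, $i$ ranges over $\supp(\ba)$.

Say that a center \emph{covers} $i$ if $\alpha_i\in\mathcal I$. For a fixed set $U$ of indices, sum a
fixed Lipschitz bump supported on $\mathcal I$ over the $\alpha_i$ with $i\in U$. This sum has mean
$\gtrsim|U|$, because $\beta_i^2\le\log\kappa$, and its Lipschitz constant in $\bx$ is
$\lesssim\sqrt{|U|}$. By Gaussian concentration, once $|U|\ge\kappa^C$, a center covers a
$\kappa^{-C}$ fraction of $U$ except with probability $e^{-\kappa^2}$. We apply this repeatedly to
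the uncovered indices. For a suitable $N_0$, each batch covers all but $\kappa^C$ of them.

\emph{Propose.} By Eq.~(\ref{eq:local}), $Y=\sum_ia_i\psi'''(\alpha_i)\bw_i^{\otimes3}+Z$ with
$\norm Z\lesssim1$. So the operator norm of $Y(\bh,\cdot,\cdot)$ is $\lesssim1$ with probability at
least $1/2$. Let $\bw_i^*$ be the rows of $(WW^\top)^{-1}W$, which are dual to the $\bw_i$. Then
$\sum_i\norm{Z(\bw_i^*,\cdot,\cdot)}^2\lesssim1$, so all but $\lesssim X^{104}$ of these matrices have
norm at most $X^{-52}$. For such an $i$, if it is covered, with probability at least $1/2$ the matrix
$X^{-53}Y(\bh+X^{53}\bw_i^*,\cdot,\cdot)$ is within $2X^{-52}$ of
$a_i\psi'''(\alpha_i)\bw_i\bw_i^\top$ in operator norm. Its leading eigenvector is then within
$X^{-51}$ of $\pm\bw_i$. By Cauchy--Schwarz, an unshifted $\bh$ has the same effect with probability
at least $\frac14\exp(-\kappa X^{106})$. So with high probability all but $\lesssim X^{104}$ indices
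receive such a proposal.

\emph{Select.} Put $r=X^{-10}$. We use Lemma~\ref{lem:probe} with $\varepsilon=1/X$ at each center,
choosing for each direction the offset where $\zeta$ contributes most. Take one accurate proposal
per index. Apart from the uncovered ones and $\lesssim X^{52}$ others, they have peak at least
$S^*/2$. So each has a kept direction within angle $4r$ of $\bw_i$. Match every index to its nearest
kept direction, if that lies within angle $4r$. The matching is injective, since the $\bw_i$ have
pairwise angles at least $\kappa^{-1/2}$. An unmatched kept direction is more than $r$ away from
every $\bw_i$. By item 2, its peak must come from $\zeta$, and by item 3 there are $\lesssim X^{52}$
such directions.

\emph{Calibrate.} Choose the sign of $z_i$ to agree with its matched direction. By
Lemma~\ref{lem:probe} with $\varepsilon=1/X$, all but $\lesssim X^{11}$ matched directions satisfy
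$|\Pi_0(G)-a_iS(\omega(\alpha_i/c-\alpha))|\lesssim1/X$ at every center and offset. If $i$ is also
covered, the peak is within $\kappa^C/X$ of $a_iS^*$, so $\hat a=a_i$. Since $S$ vanishes at
infinity, $|\alpha-\alpha_i|=O(X^{-9})$ at the peak. Now
$\hat\beta-\beta_i=\tau(\alpha-\alpha_i)+\inner{\bw_i-\bv,\bmu}$. By Eq.~(\ref{eq:fresh}), the form
is within distance $X^{-8}$ of $z_i$. Let $M$ be the set of these indices. The numbers of missing
and of extra factors are both $\lesssim X^{104}$.

\emph{Refine.} Consider the forms in $M$ that are within distance $\delta$ of their target at the
start of round $\delta$. For them, $|\alpha-\alpha_i|\le\delta/\tau$ at every center. Apply
Lemma~\ref{lem:probe} with $\varepsilon=X^{-2}$. All but $\lesssim X^3/\delta$ of these forms are
covered and satisfy
\[
\big\|\Pi(G)/a_i-(1,0)-\omega(\alpha_i-\alpha,\bw_{i\perp})\big\|
\lesssim\omega^2\delta^2+\omega^{-2}+X^{-2}\lesssim X^{-2}.
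\]
Their new direction has error $\lesssim\delta/X$. Their new bias differs from
$\beta_i+\inner{\bw_i-\bv,\bmu}$ by $\lesssim\delta/X$, and the inner product is at most
$\delta/\kappa$. So the update is accepted, and brings the form within distance $\delta/2$.

The algorithm cannot tell which forms fail. But later steps shrink geometrically, so a form that
first fails in round $\delta$ ends within distance $5\delta$. Each of the $O(\kappa)$ rounds
therefore adds $\lesssim X^3$ to the sum of the final errors, and the forms that never fail add at
most $1$. All errors are at most $5X^{-8}$, so the sum of their squares is $\lesssim X^{-5}$. This is
at most $\kappa^{-2}$ for large $X$.
\end{proof}

\subsection{Constructing the Output Layer}

The product $P$ is still a poor predictor. Its factors are inexact, and it ignores the terms close
to $\ba$. Both corrections involve the reciprocals $1/\ell_i$. Their heavy tails defeat a direct
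regression of $y/P$, and we also do not know the region in which $\ba$ dominates. As in
Welch--Berlekamp decoding \cite{WB86}, we therefore fit an equation $q\cdot y/P\approx h$ that is
linear in two unknown functions. The function $q$ is free to vanish wherever the model fails.

For an affine form $\ell$ and $\delta>0$, let
$\sigma_{\ell,\delta}=\mathrm{sign}(\ell)/\max(|\ell|,\delta)$. The \emph{features} of $P$ are the
coordinates of $\bx$, together with $\sigma_{\ell,\delta}$ for all factors $\ell$ of $P$ and all
powers of two $\delta\in[e^{-\kappa},e^\kappa]$.

Suppose that $P$ approximates $\ba$. The following objects are used only in the analysis. For
$i\in M$, let $e_i=z_i-\ell_i$, and let $\delta_i$ be the least power of two that is at least
$\max(\kappa^3\norm{e_i},e^{-\kappa})$. Then $\sum_i\delta_i\lesssim1$. Put
\[
\sigma_i=\sigma_{\ell_i,\delta_i},\qquad\rho_i=\min(1,\delta_i/|\ell_i|),\qquad N=\sum_{i\in M}\rho_i,
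\qquad R=R_0\prod_{i\in M}\sigma_i^{a_i},\qquad Q=PR\in[0,1],
\]
where $R_0$ is the product of $\sigma_{\ell,1}$ over the factors of $P_0$.

By the second bound in Definition~\ref{def:approx}, the $\ell_i$ also have conditional densities at
most $\sqrt\kappa$. So the conditional means of $e^{14\rho_i}$ and of $(1+\delta_i/|\ell_i|)^{1/2}$
are at most $1+\kappa^C\delta_i$. Conditioning on one form at a time gives
\begin{equation}\label{eq:moments}
\E e^{14N},\quad\E\prod_{i\in M}(1+\delta_i/|\ell_i|)^{1/2},\quad
\E\prod_{i\in M}(1+\delta_i/|z_i|)^{1/2}\quad\le\ \exp(\kappa^C).
\end{equation}
If $|e_i(\bx)|\le\delta_i$, then $|z_i/\ell_i|$ and its inverse are at most
$(1+\delta_i/|\ell_i|)(1+\delta_i/|z_i|)$. Each of the $\lesssim1$ missing or extra factors has size
between $e^{-\kappa^3}$ and $e^{\kappa^3}$, except with probability $2e^{-\kappa^3}$. Thus Markov's
inequality yields
\begin{equation}\label{eq:tail}
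|\log Q|+\big|\log|\bz^{\ba}/P|\big|\lesssim1\qquad\text{except with probability }e^{-\kappa^2}.
\end{equation}

To set the scale, draw $e^{3\kappa}$ fresh examples $(\bx_0,y_0)$. Let $\mathcal L$ be the list of all
pairs $(c,P)$, where $P$ is a returned product and $c=y_0/P(\bx_0)$ for one of these examples. By
Proposition~\ref{prop:first}, Lemma~\ref{lem:cancel} and Eq.~(\ref{eq:tail}), with probability at
least $0.97$ the list is \emph{complete}: for each heavy $\ba$ it contains a pair in which $P$
approximates $\ba$ and $|\log|c/c_{\ba}||\lesssim1$.

Let $\Lambda=\exp(\kappa^C)$ for a suitable $C$, and then let $n$ be a sufficiently large power of
$\kappa$. For each $j=(c,P)\in\mathcal L$, write $\xi_j=y/(cP(\bx))$. The unknowns $q_j,h_j$ are
polynomials of degree at most $n^{43}$ in the features of $P$. We use the loss
\begin{equation}\label{eq:loss}
J=\Big(1-\Lambda\sum_jq_j\,\mathbf 1\{\Lambda^{-1}\le|\xi_j|\le\Lambda\}\Big)_+
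+e^{n/4}\sum_j\frac{|q_j\xi_j-h_j|}{1+|\xi_j|},
\end{equation}
which is convex in their coefficients. The first part asks that some $q_j$ be active at each input.
The second asks that all the equations hold.

\begin{proposition}\label{prop:output}
If $\mathcal L$ is complete, there are $q_j,h_j$ with coefficients at most $\exp(n^C)$ and
$\E J\le5\kappa^{-2}$.
\end{proposition}
\begin{proof}
Fix a heavy $\ba$ and its pair $(c,P)$, and write $\mathrm{err}(q,h)=|q\xi-h|/(1+|\xi|)\le|q|+|h|$.
Let $k=n^4$. Call $\bb\in A$ \emph{near} if $\sum_i|b_i-a_i|\le k$, and \emph{far} otherwise. Far
terms have $\norm{\bb-\ba}\ge n^2$. In this proof, $\bx'$ is the $\tau'$-perturbation of $\bx$ with
$\tau'=n^{-17}$, and functions are evaluated at $\bx'$ unless we say otherwise.

\emph{Good centers.} Let $\Omega'_{\ba}$ consist of the $\bx\in\Omega_{\ba}$ such that:
\begin{itemize}
\item $e^{-4\kappa}\le|z_i(\bx)|\le\kappa$ for all $i$, and $|e_i(\bx)|\le\kappa\norm{e_i}$ for all
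  $i\in M$.
\item For each near $\bb$, at most $\kappa^2$ indices $i\in\supp(\bb-\ba)$ have $|z_i(\bx)|\le1/k$.
\end{itemize}
For a given near $\bb$, the probability of $u$ such indices is at most
$\binom ku(2\sqrt\kappa/k)^u\le(6\sqrt\kappa/u)^u$. Hence
$\Pr(\Omega_{\ba}\setminus\Omega'_{\ba})\le2e^{-3\kappa}$.

Let $\mathcal B$ be the event that $\bg$ has a component larger than $1/\sqrt{\tau'}$ along some
$\bw_i$, or along the linear part of some $e_i$. Then $\Pr(\mathcal B)\le\exp(-n^{17}/3)$. For
$\bx\in\Omega'_{\ba}$ and outside $\mathcal B$,
\begin{equation}\label{eq:det}
|z_i(\bx')-z_i(\bx)|\le k^{-2},\qquad|e_i|\le2\delta_i/\kappa^2,\qquad
|z_i\sigma_i|\le1+2\rho_i/\kappa^2 .
\end{equation}

\emph{A local solution.} We start from the identity $Q\xi=\sum_{\bb}c_{\bb}\bz^{\bb}R/c$. For near
$\bb$, write
\[
\bz^{\bb}R=F_{\bb}\prod_{i\in M}(z_i\sigma_i)^{\min(a_i,b_i)},\qquad
F_{\bb}=R_0\prod_{i\in M}z_i^{(b_i-a_i)_+}\sigma_i^{(a_i-b_i)_+}\prod_{i\notin M}z_i^{b_i}.
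\]
Here $F_{\bb}$ has degree at most $k+\kappa^C$ in the features. Assume Eq.~(\ref{eq:det}), and
compare the $i$-th factor of $F_{\bb}$ with $z_i(\bx)^{b_i-a_i}$. There are $\lesssim1$ indices that
lie in $\supp(\ba)\setminus M$, or lie in $\supp(\bb-\ba)$ and have $|z_i(\bx)|\le1/k$. For each of
them the ratio is at most $e^{5\kappa^2}$. For any other index it is at most
$(1+2/k)^{|b_i-a_i|}e^{\rho_i}$, with $\rho_i=0$ for $i\notin M$. Since $\ba$ is the largest term at
$\bx$,
\[
|c_{\bb}F_{\bb}/c|\le e^{\kappa^C+N}\,|c_{\bb}\bz(\bx)^{\bb-\ba}/c_{\ba}|\le e^{\kappa^C+N}.
\]
It is essential that this bound does not grow with $k$.

The product multiplying $F_{\bb}$ has the form $\prod_{i\in M}(1+\eta_i)$, where each $\eta_i$ has
degree at most $2\kappa$ in the features. Also $|\eta_i|\le3\rho_i$. Indeed, if
$|\ell_i|\ge\delta_i$ then $|z_i\sigma_i-1|\le2\rho_i/\kappa^2$, and otherwise $\rho_i=1$ and
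$|1+\eta_i|\le2$. Expand this product, and keep only the products of at most $k$ of the $\eta_i$. The
result has size at most $e^{3N}$, and the error is at most
$2^{-k}\prod_i(1+2|\eta_i|)\le2^{-k}e^{6N}$. The same applies to the factor
$\prod_{i\in M}(\ell_i\sigma_i)^{a_i}$ of $Q$.

Let $q^\circ$ and $h^\circ$ be the resulting truncations of $Q$ and of
$\sum_{\bb\text{ near}}c_{\bb}\bz^{\bb}R/c$. For $\bx\in\Omega'_{\ba}$ and outside $\mathcal B$, both
have size at most $e^{\kappa^C+4N}$ and truncation error at most $2^{-k}e^{\kappa^C+7N}$. By
Lemma~\ref{lem:noise} with $\lambda=n$, outside an event of probability $e^{-n}$ the far terms
contribute at most $e^{-n}|c_{\ba}\bz^{\ba}R/c|\le e^{-n}e^{\kappa^C+4N}$ to $Q\xi$.

On $\mathcal B$ a crude bound suffices. Since $\Omega'_{\ba}$ is nonempty, near terms have
$|c_{\bb}/c_{\ba}|\le e^{4\kappa k}$. So the coefficients and the $L^2$ norms of $q^\circ,h^\circ$
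are at most $\exp(\kappa^Ck)$. Applying Cauchy--Schwarz to the two exceptional events and using
Eq.~(\ref{eq:moments}), we obtain
\[
\E\Big[\mathbf 1\{\bx\in\Omega'_{\ba}\}\big(\mathrm{err}(q^\circ,h^\circ)+|q^\circ-Q|\big)\Big]
\le e^{\kappa^C}\big(2^{-k}+e^{-n/2}\big)+e^{\kappa^Ck-n^{17}/6}\le\tfrac12e^{-n/3}.
\]

\emph{A global solution.} Let $V(\bx')=\Pr(\bx\in\Omega'_{\ba}\mid\bx')$. In the last display, the
indicator can be replaced by $V$. By Eq.~(\ref{eq:lowdeg}), there is a polynomial $V^\circ$ of degree
$\lceil2n^{42}\rceil$ with $\norm{V-V^\circ}_{L^2}\le e^{-k^2}$ and $\norm{V^\circ}_{L^2}\le1$. Set
$q_{\ba}=V^\circ q^\circ$ and $h_{\ba}=V^\circ h^\circ$. Since $\mathrm{err}$ is homogeneous,
\begin{equation}\label{eq:global}
\E\big[\mathrm{err}(q_{\ba},h_{\ba})+|q_{\ba}-VQ|\big]\le\tfrac12e^{-n/3}+e^{\kappa^Ck-k^2}\le e^{-n/3}.
\end{equation}

Let $q_j,h_j$ be the sums of $q_{\ba},h_{\ba}$ over the heavy $\ba$ whose pair is $j$. By
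Eq.~(\ref{eq:global}), the second part of $J$ has mean at most $se^{-n/12}$. Replacing each $q_{\ba}$
by the nonnegative function $VQ$ changes the mean of the first part by at most
$s\Lambda e^{-n/3}$. After this replacement, the first part is at most $1$, and it vanishes whenever
some heavy $\ba$ has $VQ\ge1/\Lambda$ and $\Lambda^{-1}\le|\xi|\le\Lambda$.

Now $\Pr(\bx\in\Omega'_{\ba},\,V<e^{-3\kappa})=\E[V;\,V<e^{-3\kappa}]\le e^{-3\kappa}$. Moreover, by
Eq.~(\ref{eq:tail}) and Lemmas~\ref{lem:cancel} and~\ref{lem:noise} with $\lambda=\kappa^2$, the event
$\bx\in\Omega_{\ba}$ implies $|\log Q|+|\log|\xi||\lesssim1$, except with probability
$3e^{-\kappa^2}$. This determines $\Lambda$, independently of $n$. By Eq.~(\ref{eq:heavy}), the first
part vanishes with probability at least $1-4\kappa^{-2}$.
\end{proof}

The Factor Learner minimizes the average of $J$ over $m$ fresh examples, subject to the coefficient
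bound of Proposition~\ref{prop:output} and up to an additive error of $\kappa^{-2}$. Given a new
input $\bx$, it finds the first $j=(c,P)$ with
\begin{equation}\label{eq:rule}
q_j(\bx)\ge\frac1{2\Lambda|\mathcal L|}\qquad\text{and}\qquad
\frac1{2\Lambda}\le\Big|\frac{h_j(\bx)}{q_j(\bx)}\Big|\le2\Lambda ,
\end{equation}
and predicts $\hat f(\bx)=c\,P(\bx)\,h_j(\bx)/q_j(\bx)$. If there is no such $j$, it predicts $0$.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\kappa\ge C$. Let $f$ be any
$\kappa$-regular polynomial network. Given $\kappa$ and independent examples $(\bx,f(\bx))$ with
$\bx\sim N(0,I_d)$:
\begin{enumerate}
\item The Factor Learner uses at most $\exp(\kappa^C)$ examples and operations, and returns a
  predictor $\hat f$ that can be evaluated in $\exp(\kappa^C)$ operations.
\item With probability at least $0.9$ over the examples and its own randomness,
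\[
\Pr_{\bx}\Big(|\hat f(\bx)-f(\bx)|\le e^{-\kappa}|f(\bx)|\Big)\ \ge\ 1-\frac1\kappa .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For item 1, the first layer takes time $\exp(\kappa^{O(1)})$, and $|\mathcal L|$ has a bound of this
form that does not depend on $n$. Each product has $\exp(\kappa^{O(1)})$ features, so the convex
program has $\exp(\kappa^{O(1)})$ variables. Its domain and Lipschitz constant are also bounded by
$\exp(\kappa^{O(1)})$ with overwhelming probability, so the subgradient method solves it in the
stated time. By Lemma~\ref{lem:vc} below, $m=\exp(\kappa^{O(1)})$ suffices.

For item 2, suppose that $\mathcal L$ is complete. By Proposition~\ref{prop:output} and Markov's
inequality, with probability at least $0.99$ the computed solution has average loss at most
$501\kappa^{-2}$. Since $J\ge0$, all but a $1002\kappa^{-2}$ fraction of the examples have $J\le1/2$.

Consider such an example. Every $j$ that satisfies the first condition in Eq.~(\ref{eq:rule}) has
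\[
|\xi_j-h_j/q_j|\le\epsilon_0(1+|\xi_j|),\qquad
\epsilon_0=\Lambda|\mathcal L|e^{-n/4}\le e^{-2\kappa}\Lambda^{-2}/8,
\]
where the last inequality is our final requirement on $n$. Because the first part of $J$ is at most
$1/2$, some $j$ satisfies that condition and has $\Lambda^{-1}\le|\xi_j|\le\Lambda$. This $j$ then
satisfies the second condition too. Conversely, any $j$ satisfying both conditions has
$|\xi_j|\le3\Lambda$, and hence
\[
|\xi_j-h_j/q_j|\le4\Lambda\epsilon_0\le e^{-2\kappa}|h_j/q_j| .
\]
So $|\hat f-y|\le e^{-\kappa}|y|$ on this example. By Lemma~\ref{lem:vc}, the same inequality fails on
a new input with probability at most $1003\kappa^{-2}\le1/\kappa$.
\end{proof}

Taking $\kappa=\max\{C,\log(ds),D,\Gamma^2,1/\epsilon\}$, with $C$ adjusted to the bound on the
biases, gives the guarantee stated in the introduction.

\begin{remark}[Recovery of weights]
The algorithm finds the hidden features themselves. By Proposition~\ref{prop:first}, for each heavy
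term, one product in the list has all but $\kappa^{O(1)}$ of its factors with the right
multiplicities. If the term has $\Delta$ factors, their average error is $\kappa^{O(1)}/\Delta$.
\end{remark}

\begin{remark}[Precision of the labels]
Only $\kappa^{O(1)}$ significant digits of each label matter. Suppose that
$y=(1+\nu(\bx))f(\bx)$, where $|\nu|\le\exp(-\kappa^{C'})$ for a large constant $C'$. In the first
layer this perturbation is absorbed into $\zeta$. In Eq.~(\ref{eq:global}) it adds at most
$O(\sup|\nu|)\,\E(|q_{\ba}|+|h_{\ba}|)$, which is negligible. So the theorem continues to hold.
\end{remark}

\section{Sample Complexity}\label{sec:sample}

The labels and the loss $J$ both have heavy tails. We avoid them by proving uniform convergence only
for the event that the predictor errs.

\begin{lemma}\label{lem:vc}
Fix $\mathcal L$, and let $p$ be the number of coefficients in the output layer. If
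$m\ge C\kappa^4p\log(2p|\mathcal L|)$, then with probability at least $0.99$, for all values of the
coefficients, the empirical and true probabilities of the event
$|\hat f(\bx)-y|>e^{-\kappa}|y|$ differ by at most $\kappa^{-2}$.
\end{lemma}
\begin{proof}
Fix $(\bx,y)$. After multiplying through by $q_j(\bx)>0$, the event is a fixed Boolean function of
$O(|\mathcal L|)$ linear inequalities in the coefficients. On $u$ examples, these inequalities have
$O(u|\mathcal L|)^p$ possible truth patterns. So the class of events has VC dimension
$O(p\log(2p|\mathcal L|))$. The claim follows, since $O(v/\epsilon^2)$ examples give uniform
$\epsilon$-convergence with probability $0.99$ for a class of VC dimension $v$ \cite{AB99}.
\end{proof}

\section{Relation to Kernel Learning and Other Methods}\label{sec:related}

The polynomial kernel treats a network of depth $\Delta$ as an arbitrary element of a space of
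dimension $\binom{d+\Delta}{\Delta}$. Several methods use more of its structure. Our result differs
from them as follows:
\begin{itemize}
\item Andoni, Panigrahy, Valiant and Zhang \cite{APVZ14} learn sparse polynomials in \emph{known}
  coordinates, and Chen and Meka \cite{CM20} learn polynomials of a few unknown linear forms. Both
  running times are at least exponential in the degree. In Thm.~\ref{thm:main}, the degree and the
  number of unknown forms can both equal $d$.
\item With \emph{queries}, sparse polynomials in known coordinates \cite{KS01} and non-degenerate
  sums of products of linear forms \cite{KS19} can be reconstructed in polynomial time. We use only
  random examples, and we allow products that share most of their factors, as happens at every node
  of the architecture of \cite{LSS13}. Deciding whether a polynomial is sparse after an invertible
  linear change of variables is NP-hard \cite{BDSS24}. This does not conflict with our result, since
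  our predictor is approximate and is not itself such a network.
\item Other guarantees for networks of growing depth assume a hierarchy that reveals the layers in
  turn, for instance through decaying layer contributions \cite{AL23} or a hierarchy of labels
  \cite{Dan26}. See also \cite{RWL26} for a separation at logarithmic depth. We assume nothing about
  the output weights. On the other hand, those works analyze gradient-type training, and we do not.
\end{itemize}

Several of our tools have earlier sources. Lemma~\ref{lem:isolate} is a relative of the isolation
lemma \cite{MVV87} and of Nazarov's bound on the Gaussian surface area of polytopes \cite{Naz03}. Its
shifting argument resembles Ta-Shma's proof of the former \cite{TS15}. The additional ingredient is
Lemma~\ref{lem:slopes}, which gives a margin at all distances at once. The halving step in
Lemma~\ref{lem:cancel} follows partial identification \cite{WY12}. Random contractions of a tensor are
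used for decomposition in \cite{GM15}, and our probes are ridgelet coefficients \cite{Can99}.

We close with the limits of the result. The exponent $C$ is large, so the algorithm is not practical.
Its running time is exponential in a power of $1/\epsilon$, where $\epsilon$ is the fraction of inputs
on which it may err. It also needs Gaussian inputs. We expect that the assumptions on repetition and
conditioning cannot simply be dropped. Without them, a network can approximate a high-frequency cosine
of one hidden direction, and learning such a function under slight noise is as hard as worst-case
lattice problems \cite{SZB21}. We have not, however, proved a lower bound in our setting. Whether
quasi-polynomial time can be improved to polynomial time remains open.

\end{document}
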